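# Sharp Estimates of the Approximation Error for Vector- and Operator-Valued Functions

Claude

*Autonomous unpublished manuscript*

Uniform approximation by $n$ computational units shared among all outputs is investigated for vector-valued functions with an integral representation. For kernels of bounded Rademacher complexity, the best rates that are independent of the number of outputs are determined. The rate is $n^{-1/2}$ for the maximum norm, and it is found up to logarithmic factors in $n$ for every monotone norm. The main result concerns operator norms. With values in a $C^*$-algebra, the rate $n^{-1/4}$ is always achievable, and the exponent $1/4$ cannot be improved. The same exponent is optimal for matrices in the spectral norm, when the coefficients are computed by polynomial formulas that do not depend on the matrix size. An application to $N$-stage optimization with quadratic costs is described.

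## 1. Introduction

A function of the form $f(x)=\int K(x,t)\lambda(t)\,dt$ can often be approximated by linear combinations of $n$ units $K(\cdot,t_i)$ with uniform error of order $n^{-1/2}$, whatever the number of variables. Barron [1] and Girosi [2] obtained such estimates from statistical learning theory. Gnecco and Sanguineti [3] considered $k$ components whose weights are dominated by a common function $\lambda$. They proved that the components can share the parameters $t_i$, with coefficients $\pm\|\lambda\|_1/n$ and error of order

$$
\|\lambda\|_1\big(\mathcal R+\tau\sqrt{\ln k}\big)n^{-1/2}.\tag{1.1}
$$

Here $\mathcal R$ is the Rademacher complexity of the kernel and $\tau$ is its supremum norm. This leaves open how many shared units are really needed when the outputs are very numerous, or are themselves functions or operators.

Later estimates that do not depend on $k$ concern outputs in a Hilbert space [4] or in a space of nontrivial Rademacher type [5, 6], or use different units and a weak-$*$ metric [7]. The type assumption allows one to take as coefficients the sampled values of the weights. It excludes the maximum norm and the spectral norm, for which sampling costs a factor $\sqrt{\ln k}$ [3, 8] and gives no rate in infinite dimensions.

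In this paper, the coefficients are allowed to depend nonlinearly on the weights. First, we remove $\ln k$ from (1.1) and find the rate for every monotone norm. Then we prove our main result: over all $C^*$-algebras of outputs and all kernels with $\mathcal R\le1$, the worst-case error with $n$ shared units is

$$
n^{-1/4+o(1)}.\tag{1.2}
$$

Thus accuracy $\epsilon$ takes about $\epsilon^{-2}$ units in commutative algebras and $\epsilon^{-4+o(1)}$ units in general. The lower bound allows the parameters to depend on the target, and the coefficients to be arbitrary elements of the algebra.

For $k\times k$ matrices, the upper bound holds uniformly in $k$, and it is optimal among polynomial formulas for the coefficients. Moreover, unlike the signs in (1.1), matrix coefficients may need total norm of order $1/\epsilon$. For finite matrices with coefficients subject to no restriction, we do not determine the exponent; it lies between $1/4$ and $1/2$.

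Several ingredients come from earlier work. The duality between approximation and recovery from samples is classical. Chen, Long, and Wu [9] developed it for random features, and the upper bounds in Section 3 are close to their approach. A related minimax argument occurs in terminal embeddings [10]. Lemma 4.1 is a form of the "pretty good measurement" estimate that König and Terhal [11] used for randomness extractors.

The lower bound in (1.2) is the principal new step. It needs a dense induced subgraph without hexagons in a Cayley graph. Such subgraphs of hypercube layers were found by Grebennikov and Marciano [12], but we need a much smaller group and use a different construction. We then solve an overdetermined system of operator equations by means of nonpositive curvature. Slofstra and Zhang [13] used small cancellation for a similar purpose.

Notation is fixed in Section 2. Section 3 treats scalar functions and monotone norms, and Section 4 treats operator norms. The rates are compared in Section 5 and applied to dynamic programming in Section 6.

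## 2. Notations and definitions

The letters $c,C$ denote positive absolute constants, and $[L]=\{1,\dots,L\}$. Let $X,T$ be compact metric spaces, possibly finite. Let $K:X\times T\to\mathbb R$ be continuous and nonzero, and put $\tau=\max|K|$. With independent uniform signs $\varepsilon_i$, the *Rademacher complexity* of $K$ is

$$
\mathcal R\triangleq\sup_{n\ge1}\ \sup_{t_1,\dots,t_n}\ \frac1{\sqrt n}\,\mathbb E\sup_{x\in X}\Big|\sum_{i=1}^n\varepsilon_iK(x,t_i)\Big|.\tag{2.1}
$$

This is the distribution-free version of the quantity used in [3]. We assume that it is finite. Clearly $\tau\le\mathcal R$. By standard estimates, $\mathcal R\le C\tau\sqrt v$ for families of VC dimension $v$, and $\mathcal R\le\tau$ for Mercer kernels. For finite $X$,

$$
\mathcal R\le\tau\sqrt{2\ln(2|X|)}.\tag{2.2}
$$

We write $H$ for the closed absolutely convex hull of $\{K(x,\cdot):x\in X\}$ in $\mathcal C(T)$.

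Let $Y$ be a Banach space and $\mu$ a Borel probability measure on $T$. A *weight* is a strongly measurable map $g:T\to Y$ with $\|g(t)\|\le1$. The functions to be approximated are

$$
f_g(x)\triangleq\int_TK(x,t)g(t)\,d\mu(t).\tag{2.3}
$$

Any Bochner-integrable density $\lambda$ gives a function of this form after division by $\int\|\lambda(t)\|dt$. The setting of [3] corresponds to $Y=\ell_\infty^k$. We define

$$
E_n(f)\triangleq\inf_{t_i\in T,\ c_i\in Y}\ \sup_{x\in X}\Big\|f(x)-\sum_{i=1}^nK(x,t_i)c_i\Big\|,
\qquad
e_n(Y)\triangleq\sup_{X,T,K,\mu,g}\frac{E_n(f_g)}{\mathcal R}.\tag{2.4}
$$

The parameters $t_i$ are called *nodes*. We write $E_n^\Lambda(f)$ when the infimum is restricted by $\sum_i\|c_i\|\le\Lambda$.

A norm on $\mathbb R^k$ is *monotone* if $\|y\|\le\|z\|$ whenever $|y|\le|z|$ componentwise. All $C^*$-algebras are unital. Examples are the algebra $M_k$ of complex $k\times k$ matrices with the spectral norm, and the full $C^*$-algebra $C^*(F)$ of a free group $F$. For a finite set $G$, we denote by $M_G(\mathcal A)$ the algebra of $G\times G$ matrices over $\mathcal A$. A *tracial state* is a positive functional with $\operatorname{tr}1=1$ and $\operatorname{tr}(yz)=\operatorname{tr}(zy)$.

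## 3. Bounds for scalar functions and monotone norms

We begin by choosing nodes that do not depend on the weight.

**Lemma 3.1.** *For every $K$, $\mu$, and $n$, there exist $t_1,\dots,t_n\in T$ such that*

$$
\int|h|\,d\mu\le\frac1n\sum_{i=1}^n|h(t_i)|+\frac{2\mathcal R}{\sqrt n}\qquad\text{for all }h\in H.\tag{3.1}
$$

*Proof.* Sample the nodes independently from $\mu$. Symmetrization and the one-sided contraction inequality [14, proof of Theorem 4.12] give

$$
\mathbb E\sup_{h\in H}\Big(\int|h|\,d\mu-\frac1n\sum_i|h(t_i)|\Big)
\le\frac2n\mathbb E\sup_{h\in H}\sum_i\varepsilon_i|h(t_i)|
\le\frac2n\mathbb E\sup_{h\in H}\sum_i\varepsilon_ih(t_i)
\le\frac{2\mathcal R}{\sqrt n}.
$$

Some sample therefore satisfies (3.1). □

For a real Banach space $Y$, let $\Phi$ be the set of finite sums

$$
\varphi(t)=\sum_jK(x_j,t)\psi_j,\qquad x_j\in X,\quad\psi_j\in Y^*,\quad\sum_j\|\psi_j\|\le1.
$$

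**Lemma 3.2.** *Suppose that*

$$
\int\|\varphi\|\,d\mu\le\frac\Lambda n\sum_{i=1}^n\|\varphi(t_i)\|+\epsilon\qquad\text{for all }\varphi\in\Phi.\tag{3.2}
$$

*Then every $f_g$ has uniform distance at most $\epsilon$ from the set*

$$
\mathcal S=\Big\{\sum_iK(\cdot,t_i)c_i:\ \|c_i\|\le\Lambda/n\Big\}.
$$

*Proof.* First let $X$ be finite. By the Hahn–Banach theorem, the distance is the supremum of $\Psi(f_g)-\sup_{\mathcal S}\Psi$ over functionals $\Psi=(\psi_x)_{x\in X}$ with $\sum_x\|\psi_x\|\le1$. For the corresponding $\varphi\in\Phi$,

$$
\Psi(f_g)\le\int\|\varphi\|\,d\mu,\qquad\sup_{\mathcal S}\Psi=\frac\Lambda n\sum_i\|\varphi(t_i)\|.
$$

This proves the claim for finite $X$. In general, take a finite $X_0\subset X$ such that every $K(x,\cdot)$ is uniformly within $\eta$ of some $K(x_0,\cdot)$ with $x_0\in X_0$. The error on $X$ exceeds the error on $X_0$ by at most $(1+\Lambda)\eta$. Let $\eta\to0$. □

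The next estimate removes $\ln k$ from (1.1) while keeping its approximation scheme.

**Theorem 3.3.** *Let the nodes satisfy (3.1). For every measurable $g:T\to[-1,1]$, there exist $\sigma_1,\dots,\sigma_n\in\{-1,1\}$ such that*

$$
\sup_{x\in X}\Big|f_g(x)-\frac1n\sum_{i=1}^n\sigma_iK(x,t_i)\Big|\le\frac{4\mathcal R}{\sqrt n}.\tag{3.3}
$$

*Proof.* For $Y=\mathbb R$ we have $\Phi\subset H$. Lemma 3.2 and compactness give coefficients $a_i/n$, with $|a_i|\le1$, whose error is at most $2\mathcal R/\sqrt n$. Take independent signs $\sigma_i$ with means $a_i$, and an independent copy $(\sigma_i')$. Then

$$
\mathbb E\sup_x\Big|\sum_i(\sigma_i-a_i)K(x,t_i)\Big|
\le\mathbb E\sup_x\Big|\sum_i\varepsilon_i(\sigma_i-\sigma_i')K(x,t_i)\Big|
\le2\mathcal R\sqrt n.
$$

Some choice of signs gives (3.3). □

*Remark 3.4.* Let $Y$ be the space of real continuous functions on a compact space. The $\psi_j$ are then measures. Taking densities with respect to $\nu=\sum_j|\psi_j|$ gives $\|\varphi(t)\|=\int|h_\omega(t)|\,d\nu(\omega)$, with $h_\omega\in H$. Integrating (3.1) yields $E_n^1(f_g)\le2\mathcal R/\sqrt n$. Separating real and imaginary parts, we get $e_n(Y)\le4/\sqrt n$ for every commutative $C^*$-algebra.

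Conversely, $e_n(Y)\ge1/(2\sqrt n)$ for every $Y\ne\{0\}$. To see this, take $T=[2n]$ with uniform measure, a constant weight of norm one, and $K(x,t)=x_t$ on the Euclidean unit ball.

For a norm on $\mathbb R^k$, define, with operations performed componentwise,

$$
s_n(Y)\triangleq\max_{\|y_1\|,\dots,\|y_n\|\le1}\Big\|\Big(\sum_{i=1}^ny_i^2\Big)^{1/2}\Big\|.
$$

**Theorem 3.5.** *For every $k$, every space $Y=(\mathbb R^k,\|\cdot\|)$ with a monotone norm, and every $n\ge2$,*

$$
\frac c{\sqrt{\ln n}}\,\frac{s_n(Y)}n\le e_n(Y)\le C(\ln n)^{3/2}\,\frac{s_n(Y)}n.\tag{3.4}
$$

*Proof.* We use [15, Theorem 1] for the square loss with zero labels. It implies that, with probability at least $1/2$ over independent nodes drawn from $\mu$, every $h\in H$ vanishing at all nodes satisfies

$$
\int h^2d\mu\le\frac{B^2}n,\qquad B=C\mathcal R(\ln n)^{3/2}.
$$

Fix such nodes. We may assume that $B\ge\tau$.

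For such an $h$, put $u=h/B$, and take a fresh independent sample $\xi_1,\dots,\xi_n$. The event $\sum_{j\ne i}u(\xi_j)^2\le2$ has probability at least $1/2$. It is independent of $\xi_i$ and implies $\sum_ju(\xi_j)^2\le3$. For each component $g_m$ of $g$, the Cauchy–Schwarz inequality therefore gives

$$
\frac n2\int|g_mu|\,d\mu\le\sqrt3\,\mathbb E\Big(\sum_ig_m(\xi_i)^2\Big)^{1/2}.
$$

By the Hahn–Banach theorem in $\mathcal C(X)$, the distance of $f_{g_m}$ from the span of the $n$ units is the supremum of $\int g_mh\,d\mu$ over these $h$. Approximating each component in this way and using monotonicity, we obtain

$$
E_n(f_g)\le\frac{2\sqrt3B}n\Big\|\mathbb E\Big(\sum_ig(\xi_i)^2\Big)^{1/2}\Big\|\le\frac{2\sqrt3B\,s_n}n.
$$

For the lower bound, let $T=[N]$, $N=4n$, with uniform measure. Choose the vectors $g(t)$ to attain $s_N$. Let $X$ be a sample space of size at most $(2N)^4$ for $N$ four-wise independent uniform signs $K(\cdot,t)$. By (2.2), $\mathcal R\le C\sqrt{\ln n}$.

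The residual of an approximant with node set $S$ is $\sum_tK(x,t)y_t$, where $y_t=g(t)/N$ for $t\notin S$. Comparing second and fourth moments gives, componentwise,

$$
\mathbb E_x\Big|\sum_tK(x,t)y_t\Big|\ge3^{-1/2}\Big(\sum_ty_t^2\Big)^{1/2}.
$$

By Jensen's inequality and monotonicity, the error is at least

$$
\frac1{\sqrt3N}\Big\|\Big(\sum_{t\notin S}g(t)^2\Big)^{1/2}\Big\|\ge\frac{s_{4n}-s_n}{\sqrt3N}.
$$

Finally, $s_{4n}\ge2s_n$, as one sees by repeating each vector four times. □

## 4. Bounds for the approximation of operator-valued functions

The argument of Remark 3.4 requires densities with respect to a common measure. The following lemma replaces them in a noncommutative algebra, at the cost of a square root; compare [11].

**Lemma 4.1.** *Let $\psi_1,\dots,\psi_m$ be positive functionals on a $C^*$-algebra $Y$ whose sum $\omega$ is a state. There exists an $m\times m$ matrix $P$, with nonnegative entries of total sum one, such that for all $a\in\mathbb R^m$,*

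$$
\|Pa\|_1\le\Big\|\sum_ja_j\psi_j\Big\|\le\langle a,Pa\rangle^{1/2}.\tag{4.1}
$$

*Proof.* Extend the functionals to $Y^{**}$ and restrict them to $\mathcal M=pY^{**}p$, where $p$ is the support projection of $\omega$. Since $\psi_j=\psi_j(p\cdot p)$, the norms of their linear combinations do not change. In the GNS representation of $\mathcal M$, the state $\omega$ is given by a cyclic and separating vector $\Omega$.

There are positive operators $T_j$ in the commutant of $\mathcal M$, with sum one, such that $\psi_j(y)=\langle y\Omega,T_j\Omega\rangle$ [16, Theorem 2.3.19]. Let $J$ and $\Delta$ be the modular conjugation and modular operator, so that $J\Delta^{1/2}y\Omega=y^*\Omega$. By the Tomita–Takesaki theorem [16, Theorem 2.5.14], the operators $e_j=JT_jJ$ belong to $\mathcal M$. They are positive, have sum one, and satisfy $T_j\Omega=Je_j\Omega=\Delta^{1/2}e_j\Omega$. Hence

$$
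\psi_j(y)=[y,e_j],\qquad\text{where }[y,z]\triangleq\langle y\Omega,\Delta^{1/2}z\Omega\rangle.
$$

This form is positive semidefinite, and $[y,y]\le\|y\Omega\|\|y^*\Omega\|\le\|y\|^2$.

Put $P_{ij}=\psi_j(e_i)=[e_i,e_j]$ and $\psi=\sum_ja_j\psi_j$. For suitable signs,

$$
\|Pa\|_1=\psi\Big(\sum_i\pm e_i\Big)\le\|\psi\|.
$$

The Cauchy–Schwarz inequality for the form gives $|\psi(y)|^2\le\|y\|^2\langle a,Pa\rangle$. □

**Theorem 4.2.** *For every $C^*$-algebra $Y$, every weight $g:T\to Y$, and every $\Lambda>0$,*

$$
E_n^\Lambda(f_g)\le\frac\tau{4\Lambda}+\frac{2\Lambda\mathcal R}{\sqrt n}.\tag{4.2}
$$

*In particular,*

$$
E_n(f_g)\le\sqrt{2\tau\mathcal R}\;n^{-1/4}.\tag{4.3}
$$

*Any nodes satisfying (3.1) can be used, simultaneously for all $Y$ and $g$.*

*Proof.* We may assume that $g$ is self-adjoint. Otherwise, approximate the function with weight $\begin{pmatrix}0&g\\g^*&0\end{pmatrix}$ and take the upper right entries of the coefficients. We verify (3.2) in the real space of self-adjoint elements, whose dual consists of the Hermitian functionals.

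Every Hermitian functional is a difference of two positive ones whose norms add up to its norm. Thus each $\varphi\in\Phi$ can be written as $\varphi(t)=\sum_jh_j(t)\psi_j$, where $h_j\in H$ and $\psi_j\ge0$. Adding a term with $h_j=0$ if necessary, we make $\sum_j\psi_j$ a state. Take $P$ from Lemma 4.1 and put

$$
q(t)=\sum_i\Big|\sum_jP_{ij}h_j(t)\Big|.
$$

The function $q$ is a convex combination of absolute values of members of $H$, so (3.1) holds with $q$ in place of $|h|$. By (4.1), $q(t)\le\|\varphi(t)\|$ and $\|\varphi(t)\|^2\le\tau q(t)$. Consequently,

$$
\Big(\int\|\varphi\|\,d\mu\Big)^2\le\tau\int q\,d\mu\le\tau\Big(\frac1n\sum_i\|\varphi(t_i)\|+\frac{2\mathcal R}{\sqrt n}\Big).
$$

Since $\sqrt{\tau u}\le\tau/(4\Lambda)+\Lambda u$, Lemma 3.2 gives (4.2). Minimizing over $\Lambda$ gives (4.3). □

We turn to lower bounds. Let $G$ be a finite abelian group, and let $T\subset G$ have $N$ elements and the uniform measure. The *Fourier kernel* has as its functions $K(x,\cdot)$ the real and imaginary parts of the characters of $G$, restricted to $T$. By (2.2),

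$$
\tau=1,\qquad\mathcal R\le\sqrt{2\ln(4|G|)}.\tag{4.4}
$$

**Lemma 4.3.** *Let $K$ be the Fourier kernel and $\mathcal A$ a $C^*$-algebra with a tracial state. Let $u_{al},v_{bl}\in\mathcal A$, where $a,b\in G$ and $l$ ranges over a finite set. Put*

$$
w_{ab}=\sum_lu_{al}v_{bl}^*,\qquad\|u\|^2=\sum_{a,l}\operatorname{tr}(u_{al}^*u_{al}),
$$

*and define $\|v\|$ in the same way. Then, for all $y_t\in M_G(\mathcal A)$,*

$$
\Big|\sum_{t\in T}\sum_{a\in G}\operatorname{tr}\big(y_t(a+t,a)\,w_{a,a+t}\big)\Big|
\le2\|u\|\|v\|\max_x\Big\|\sum_{t\in T}K(x,t)y_t\Big\|.\tag{4.5}
$$

*Proof.* For a character $\chi$, let $W_\chi=\operatorname{diag}(\chi(a))_{a\in G}$, and set

$$
D=\frac1{|G|}\sum_\chi W_\chi^*\Big(\sum_t\chi(t)y_t\Big)W_\chi.
$$

The norm of $D$ is at most twice the maximum in (4.5). By orthogonality of characters, $D(b,a)$ equals $y_{b-a}(b,a)$ if $b-a\in T$, and zero otherwise. Hence the sum on the left of (4.5) equals $\sum_{a,b,l}\operatorname{tr}(v_{bl}^*D(b,a)u_{al})$. Letting $D$ act on $L_2(\mathcal A,\operatorname{tr})^G$, we bound its modulus by $\|D\|\|u\|\|v\|$. □

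Our aim is to make every term of (4.5) that belongs to a node vanish, so that the coefficients of the approximant play no role. This imposes about $N$ equations for each $a$, and we shall satisfy them with only $2\sqrt N$ operators $u_{al}$. The first step is to find a graph without short cycles on which to impose the equations.

**Lemma 4.4.** *For an integer $r\ge2$, put*

$$
L=2^{r^2},\qquad N=L^2,\qquad\theta=(r+1)^{-4r}.
$$

*There exist a finite abelian group $G$ with $\ln|G|\le C2^rr\ln r$, subsets $T,U,V\subset G$ with $|T|=N$, and maps $\rho,\kappa:G\to[L]$, such that the following hold.*

(i) *The map $(\rho,\kappa)$ is injective on every translate of $T$.*

(ii) *The set $\mathcal E=\{(a,b)\in U\times V:b-a\in T\}$ has at least $\theta N|G|$ elements.*

(iii) *The bipartite graph on disjoint copies of $U,V$ with edge set $\mathcal E$ has no cycle of length less than eight.*

*Proof.* Let $\Sigma=\{0,1\}^r$. For distinct $\sigma,\sigma'\in\Sigma$, let $\gamma(\sigma,\sigma')\in[r]$ be the first position at which they differ, and put $\gamma(\sigma,\sigma)=0$. On $\mathbb Z_{r+1}^\Sigma$, with basis $(e_\sigma)$, define

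$$
Q_0(z)=\sum_{\{\sigma,\sigma'\}}\gamma(\sigma,\sigma')z_\sigma z_{\sigma'}\in\mathbb Z_{r+1},
$$

where the sum is over unordered pairs of distinct elements. For all $z,\sigma,\sigma'$, including $\sigma=\sigma'$,

$$
Q_0(z+e_\sigma+e_{\sigma'})-Q_0(z+e_\sigma)-Q_0(z+e_{\sigma'})+Q_0(z)=\gamma(\sigma,\sigma').\tag{4.6}
$$

There are $N$ words $w\in\Sigma^{2r}$. Choose a prime $p$ with $N<p\le2N$, an injection $s:\Sigma^{2r}\to\mathbb F_p$, and a bijection $\iota:\Sigma^{2r}\to\mathbb Z_L^2$. Let

$$
G=(\mathbb Z_{r+1}^\Sigma)^{2r}\times\mathbb F_p^3\times\mathbb Z_L^2,
$$

and let $T$ consist of the elements

$$
t(w)=\Big((e_{w_l})_{l\le2r},\ \big(s(w),s(w)^2,s(w)^3\big),\ \iota(w)\Big).
$$

The bound on $|G|$ is immediate. Identify $\mathbb Z_L$ with $[L]$ and let $\rho,\kappa$ be the last two coordinates. Then (i) holds.

Define $Q:G\to\mathbb Z_{r+1}^{2r}$ by applying $Q_0$ to each of the first $2r$ blocks. On the $N|G|$ pairs $(a,t)\in G\times T$, the map $(Q(a),Q(a+t))$ takes at most $1/\theta$ values. Let $(\alpha,\beta)$ be a most frequent one. The sets $U=Q^{-1}(\alpha)$ and $V=Q^{-1}(\beta)$ satisfy (ii).

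By Newton's identities in $\mathbb F_p$, a sum of two or of three elements of $T$ determines its summands up to order. This excludes cycles of length four.

Suppose there is a hexagon with distinct vertices $a_1,a_2,a_3\in U$ and distinct vertices

$$
b_{ij}=a_i+t_{ij}=a_j+t_{ji}\in V,\qquad t_{ij}\in T.
$$

Then $t_{12}+t_{23}+t_{31}=t_{21}+t_{32}+t_{13}$. Distinctness gives $t_{12}\ne t_{21}$ and $t_{12}\ne t_{13}$, so $t_{12}=t_{32}$. By symmetry, $t_{ij}$ depends only on $j$; write it as $t(w^j)$. Therefore, for some $o\in G$,

$$
a_i=o+t(w^i),\qquad b_{ij}=o+t(w^i)+t(w^j),
$$

and the words $w^1,w^2,w^3$ are distinct. By (4.6), for each of the three pairs,

$$
\big(\gamma(w^i_l,w^j_l)\big)_{l\le2r}=\beta-2\alpha+Q(o).
$$

Choose $l$ with $w_l^1\ne w_l^2$. The three binary strings $w_l^1,w_l^2,w_l^3$ then differ pairwise at one and the same position, which is impossible. This proves (iii). □

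The second step shows that the equations on such a graph can be solved with arbitrarily prescribed signs.

**Lemma 4.5.** *In the setting of Lemma 4.4, let $F$ be the free group on generators $p_{ai},q_{ai},m_b$, where $a\in U$, $i\in[L]$, and $b\in V$. For every $\sigma:\mathcal E\to\{-1,1\}$, there exists a tracial state on $C^*(F)$ such that*

$$
\operatorname{tr}(y\,p_{a,\rho(b)}m_b)=\sigma(a,b)\operatorname{tr}(y\,q_{a,\kappa(b)})\tag{4.7}
$$

*for all $(a,b)\in\mathcal E$ and $y\in C^*(F)$.*

*Proof.* Form a two-dimensional complex with vertex set $U\sqcup[L]\sqcup[L]'$, where $[L]'$ is a second copy of $[L]$. Its edges are the generators: $p_{ai}$ runs from $a$ to $i$, $q_{ai}$ from $a$ to $i'$, and $m_b$ from $\rho(b)$ to $\kappa(b)'$. For each $(a,b)\in\mathcal E$, attach a triangle along

$$
z_{ab}=p_{a,\rho(b)}\,m_b\,q_{a,\kappa(b)}^{-1}.
$$

Make it a Euclidean triangle with a right angle at $a$ and legs of length one.

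The link of $a\in U$ is bipartite, and by (i) it has no multiple edges. Its cycles have at least four edges, each of length $\pi/2$. The link of $i\in[L]$ is the subgraph of the graph in (iii) induced by $U$ and $V\cap\rho^{-1}(i)$. Its cycles have at least eight edges, each of length $\pi/4$. The same holds at $i'$, with $\kappa$ in place of $\rho$.

Thus every simple closed loop in a vertex link has length at least $2\pi$. A connected finite Euclidean two-complex with this property has a contractible universal cover, by the link criterion and the Cartan–Hadamard theorem [17, II.5.2, II.5.6, and II.4.1].

Now identify all vertices. The result is homotopy equivalent to a wedge of the original components and some circles, so its universal cover is also contractible. It is the presentation complex of $F/F_0$, where $F_0$ is the normal closure of the $z_{ab}$.

The one-skeleton of this universal cover has first homology $F_0/[F_0,F_0]$. By contractibility, the boundary map from the cellular two-chains to this group is an isomorphism. Hence $F_0/[F_0,F_0]$ is a free $\mathbb Z[F/F_0]$-module with basis $(z_{ab})$. There is therefore a homomorphism $\xi:F_0\to\{-1,1\}$, invariant under conjugation by $F$, such that $\xi(z_{ab})=\sigma(a,b)$.

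Extend $\xi$ by zero outside $F_0$. The extension is positive definite and conjugation invariant, so it defines a tracial state on $C^*(F)$. The identity $\operatorname{tr}(yz_{ab})=\sigma(a,b)\operatorname{tr}(y)$ holds for $y\in F$, and then for all $y\in C^*(F)$. Replacing $y$ by $q_{a,\kappa(b)}y$ and using the trace property gives (4.7). □

We are ready for the main theorem.

**Theorem 4.6.** *Let $F_\infty$ be the free group on countably many generators. For every $n\ge3$,*

$$
n^{-1/4}\exp\big(-C\sqrt{\ln n}\,\ln\ln n\big)\le e_n\big(C^*(F_\infty)\big)\le\sup_Ye_n(Y)\le\sqrt2\,n^{-1/4},\tag{4.8}
$$

*where the supremum is over all $C^*$-algebras.*

*Proof.* The upper bound follows from (4.3), since $\tau\le\mathcal R$.

For the lower bound, take the objects of Lemmas 4.4 and 4.5 for the least $r\ge2$ such that $n\le\theta N/2$. Use the Fourier kernel and $Y=M_G(C^*(F))$. Let $g(t)$ have the entry $q_{a,\kappa(a+t)}^{-1}$ in position $(a+t,a)$ whenever $(a,a+t)\in\mathcal E$, and zeros elsewhere. Each row and column has at most one nonzero entry, and that entry is unitary. Hence $\|g(t)\|\le1$.

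Consider any approximant with node set $S$, $|S|\le n$, and error $\epsilon$. Its residual is $\sum_tK(x,t)y_t$, with $y_t=g(t)/N$ for $t\notin S$. Take the tracial state of Lemma 4.5 for

$$
\sigma(a,b)=\begin{cases}-1,&b-a\in S,\\ \phantom-1,&b-a\notin S.\end{cases}
$$

The state depends on $S$, but the target $f_g$ does not.

We apply Lemma 4.3 with $l\in[L]\sqcup[L]'$. For $a\in U$ and $b\in V$, set

$$
u_{ai}=p_{ai},\qquad u_{ai'}=q_{ai},\qquad v_{b,\rho(b)}=m_b^{-1},\qquad v_{b,\kappa(b)'}=1,
$$

and let all other entries be zero. Then $\|u\|^2\le2L|G|$ and $\|v\|^2\le2|G|$. Moreover, $w_{ab}=p_{a,\rho(b)}m_b+q_{a,\kappa(b)}$ on $U\times V$, and $w_{ab}=0$ elsewhere. By (4.7),

$$
\operatorname{tr}(yw_{ab})=\big(1+\sigma(a,b)\big)\operatorname{tr}(yq_{a,\kappa(b)})\qquad\text{for }(a,b)\in\mathcal E.
$$

On the left of (4.5), edges with $b-a\in S$ therefore contribute zero, and every other edge contributes $2/N$. There are at least $\theta N|G|-n|G|\ge\theta N|G|/2$ edges of the second kind. Hence $\theta|G|\le4\sqrt L\,|G|\,\epsilon$, which gives

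$$
E_n(f_g)\ge\frac\theta4N^{-1/4}.\tag{4.9}
$$

Since $\theta N/2<1$ for $r=2$, we have $r\ge3$. Minimality of $r$ gives $n>2^{2(r-1)^2-1}r^{-4(r-1)}$. Thus $r\le C\sqrt{\ln n}$ and $N\le ne^{Cr\ln r}$. Also, $\theta^{-1}$ and $\mathcal R$ are at most $e^{Cr\ln r}$, by Lemma 4.4 and (4.4). So (4.9) proves the claimed lower bound for $e_n(Y)$.

Finally, $Y$ is generated by countably many unitaries, and is therefore a quotient of $C^*(F_\infty)$. Lift the finitely many contractions $g(t)$ to contractions. The quotient map sends every approximant of the lifted function to an approximant of $f_g$ without increasing the error. □

*Remark 4.7.* Our lower bounds use finite sets, but they transfer to the setting of [3] with $X=T=[0,1]$. Replace each point by an interval on which the kernel is constant in that variable, and interpolate linearly between consecutive intervals. By convexity, $\mathcal R$ does not increase. Each new unit is a convex combination of two original ones. Thus a lower bound for $2n$ original units applies to $n$ new units.

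Theorem 4.6 can be restated in terms of finite matrices alone. For finite $T$, a *polynomial rule* assigns to each choice of $n$ nodes a list of polynomials $P_1,\dots,P_n$ in noncommuting variables $z_t,z_t^*$, $t\in T$. For a weight $g:T\to M_k$, it returns the coefficients $c_i=P_i(g)$. The polynomials may have any degree and may depend on $K$ and $\mu$, but not on $k$ or $g$. The sampling formula $c_i=g(t_i)/n$ is an example.

**Corollary 4.8.**

(i) *For every $K$ with finite $T$, every $\mu$, and every $n$, there exist nodes and a polynomial rule whose error is at most $2\sqrt{\tau\mathcal R}\,n^{-1/4}$ for all $k$ and all weights $g:T\to M_k$.*

(ii) *For every $n\ge3$, there exist $K$ and $\mu$, with finite $T$, such that every polynomial rule has error at least*

$$
\mathcal R\,n^{-1/4}\exp\big(-C\sqrt{\ln n}\,\ln\ln n\big)
$$

*on some weight with values in some $M_k$, for every choice of nodes.*

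*Proof.* For (i), consider the product of the algebras $M_k$ over all pairs $(k,g)$. Apply Theorem 4.2 in the subalgebra generated by the contractions $z_t=(g(t))_{(k,g)}$. Polynomials in $z_t,z_t^*$ are dense in this subalgebra.

For (ii), take the weight $g$ used in (4.9). Choi's theorem [18] states that the finite-dimensional representations of the full $C^*$-algebra of a free group determine its norm. The same then holds for $M_G(C^*(F))$. For each choice of nodes, some finite-dimensional representation thus retains at least half of the error made by the rule on $g$. Let $\pi$ be the direct sum of these finitely many representations. Since $P_i(\pi\circ g)=\pi(P_i(g))$, the weight $\pi\circ g$ has the required property. □

The first term of (4.2) is also necessary for finite matrices, however the coefficients are computed.

**Proposition 4.9.** *For every $n$ and $\Lambda\ge1$, there exist a kernel with $\tau=1$ and $\mathcal R\le\sqrt{2\ln(8n)}$, a measure $\mu$, an integer $k$, and a weight $g:T\to M_k$ such that*

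$$
E_n^\Lambda(f_g)\ge\frac1{68\Lambda}.
$$

*Proof.* Use the Fourier kernel with $G=T=\mathbb Z_N$, $N=2n$. Fix $S\subset G$ with $|S|=n$. Consider a tensor product of copies of $\mathbb C^2$ indexed by $G\cup\{*\}$, and let $\mathsf X_a,\mathsf Z_a$ be the anticommuting Pauli matrices on factor $a$. For an integer $j$ to be chosen, put

$$
\mathsf Q_b=\mathsf Z_*\prod_{a:\,b-a\notin S}\mathsf X_a,\qquad
u_a=\Big(\frac{1+\mathsf Z_a}2\Big)^{\otimes j},\qquad
v_b=\Big(\frac{1+\mathsf Q_b}2\Big)^{\otimes j}.
$$

The projections $u_a,v_b$ have normalized trace $2^{-j}$, so $\|u\|\|v\|=N2^{-j}$.

If $b-a\in S$, then $\mathsf Z_a$ and $\mathsf Q_b$ commute and their product has trace zero. In this case $w_{ab}=u_av_b$ satisfies $\operatorname{tr}|w_{ab}|=4^{-j}$. Otherwise they anticommute, so $v_bu_av_b=2^{-j}v_b$ and $\operatorname{tr}|w_{ab}|=2^{-3j/2}$.

Choose unitaries $o_{ab}$ with $\operatorname{tr}(o_{ab}w_{ab})=\operatorname{tr}|w_{ab}|$. Let $g_S(t)$ have the entries $o_{a,a+t}$ in positions $(a+t,a)$, and zeros elsewhere. Define $g=\bigoplus_Sg_S$.

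Given an approximant with $\sum_i\|c_i\|\le\Lambda$ and error $\epsilon$, choose $S$ containing its nodes and compress to the corresponding block. The residual has $y_t=g_S(t)/N$ for $t\notin S$, and $\sum_{t\in S}\|y_t\|\le\Lambda+1/2\le3\Lambda/2$. Lemma 4.3 gives

$$
\frac N2\,2^{-3j/2}-\frac32\Lambda N4^{-j}\le2N2^{-j}\epsilon.
$$

With $s=2^{-j/2}$, this reads $\epsilon\ge s(1-3\Lambda s)/4$. Choose $j$ so that $(6\sqrt2\Lambda)^{-1}<s\le(6\Lambda)^{-1}$. Then $\epsilon\ge s/8\ge1/(68\Lambda)$. □

## 5. Comparison between the vector and the operator approximation schemes

The table gives the worst-case number of shared units needed for accuracy $\epsilon$, when $\mathcal R\le1$ and the number of outputs is unrestricted.

| Outputs | Number of units |
|---|---|
| Scalars, the maximum norm, commutative $C^*$-algebras | $\Theta(\epsilon^{-2})$ |
| $\ell_p^k$, $2\le p<\infty$ | $\epsilon^{-2+o(1)}$ |
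| $\ell_p^k$, $1<p<2$ | $\epsilon^{-p/(p-1)+o(1)}$ |
| $\ell_1^k$ | at least $\exp(c\epsilon^{-2})$ |
| General $C^*$-algebras | $\epsilon^{-4+o(1)}$ |
| Spectral norm, polynomial rules | $\epsilon^{-4+o(1)}$ |

The rows for $\ell_p^k$ follow from Theorem 3.5, because $s_n(\ell_p^k)=n^{1/\min(p,2)}$ for $k\ge n$.

In the maximum norm, sharing costs only a constant factor over the worst case for a single component, and one bit per unit and component suffices. Operator outputs differ in two respects. First, the number of units is squared. This is not explained by type or by the cotype of the dual: infinite-dimensional $C^*$-algebras, commutative or not, have trivial type, and their duals have cotype two [19].

Second, the coefficients must grow. Consider matrix outputs and kernels with $\tau=1$ and $\mathcal R\le\sqrt{2\ln(8n)}$. By (4.2) and Proposition 4.9, the worst-case error with total coefficient norm $\Lambda$ is of order exactly $1/\Lambda$ throughout the range

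$$
1\le\Lambda\le\big(n/\ln(8n)\big)^{1/4}.
$$

In particular, with coefficients of norm at most $1/n$, the dependence on $k$ cannot be removed for the spectral norm.

For finite matrices with unrestricted coefficients, we have proved only

$$
\tfrac12n^{-1/2}\le\sup_ke_n(M_k)\le\sqrt2\,n^{-1/4}.
$$

The proof of Theorem 4.6 would give the exponent $1/4$ here too if the equations $z_{ab}=\sigma(a,b)$ always had solutions in finite-dimensional unitary matrices. We do not know whether they do.

## 6. Application to N-stage optimization problems

Matrix-valued functions of the form (2.3) arise in dynamic programming for linear systems with Markov parameters [20]. Let the state be $(x_m,z_m)\in X\times\mathbb R^k$. Suppose that $x_m$ is an observed Markov chain with transition density $K(x,t)$ with respect to $\mu$ on $T=X$. The problem is to minimize

$$
\mathbb E\Big\{\sum_{m=0}^{N}z_m^\top Q(x_m)z_m+\sum_{m=0}^{N-1}|u_m|^2\Big\},
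\qquad z_{m+1}=A(x_m)z_m+B(x_m)u_m,\tag{6.1}
$$

where $A,B,Q$ are continuous and $Q$ is positive semidefinite.

By backward induction, the value function at stage $m$ has the form $z^\top P_m(x)z$. The expected continuation cost and the optimal policy are determined by

$$
\bar P_m(x)=\int K(x,t)P_{m+1}(t)\,d\mu(t),\qquad
u_m=-\big(I+B^\top\bar P_mB\big)^{-1}B^\top\bar P_mAz_m.\tag{6.2}
$$

The spectral-norm error in $\bar P_m$ is the largest error in the continuation cost over unit vectors $z$.

Suppose that $\|P_m(x)\|\le M$ for all $m$ and $x$, and choose nodes satisfying (3.1). By Theorem 4.2, every $\bar P_m$ can be approximated with these same $n$ units and uniform error at most

$$
2M\sqrt{\tau\mathcal R}\;n^{-1/4}.
$$

Taking real symmetric parts of the coefficients does not increase this error. The nodes depend only on the Markov chain, so they can be reused for every stage, horizon, dimension $k$, and choice of $A,B,Q$.

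If $A,B,Q$ are diagonal, then so are all the $P_m$. Theorem 3.3 improves the error to $4M\mathcal R\,n^{-1/2}$ in this case, using diagonal coefficients with entries $\pm M/n$.
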